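# Expected Decoding Rounds Are Easier to Optimize than Accepted Length: An Approximation Scheme for Parallel Drafters

Claude

*Autonomous unpublished manuscript*

## Abstract

A parallel speculative drafter proposes a block of independent tokens, which a target model verifies in one round. Zhao and Cai (2026) showed that the expected number of decoding rounds (EDR) can serve as an exact training objective. This objective is nonconvex and couples all rounds, so it appears harder to optimize than the block-local objectives it replaces. We show that, in terms of approximability, the opposite is true. For every fixed $\varepsilon>0$, we compute a parallel drafter whose EDR is within a factor $1+\varepsilon$ of the global minimum. The algorithm needs only black-box access to an arbitrary target, and its running time is polynomial in the vocabulary size, block size, and sequence length. In contrast, the largest expected accepted length of a single parallel block is NP-hard to approximate within any constant factor. We also identify two limits of the scheme. Exact EDR minimization is NP-hard at block size three. If each draft may depend on the preceding token, EDR minimization becomes at least as hard to approximate as Vertex Cover, and it is APX-hard at block size seven.

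## 1 Introduction

Speculative decoding (Leviathan et al., 2023; Chen et al., 2023) samples exactly from a large target model while calling it only once per block of proposed tokens. Parallel drafters such as DFlash (Chen et al., 2026) sample the positions of a block independently. First-order drafters such as DSpark (Cheng et al., 2026) also let each position see the token before it. Neither class can represent a general target, however large its network. Each therefore has a best achievable speed, determined by the target and the block size.

Zhao and Cai (2026) wrote the expected number of rounds of such drafters as the value of a Markov reward process and derived its gradient. They also showed that maximizing accepted length in every round can be strictly suboptimal. Their framework evaluates a given drafter and improves it locally. It does not show how to find the best drafter, or how far a trained drafter is from it.

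**Challenges in global optimization: two kinds of coupling.** Within a round, the proposal at one position determines which continuations reach the next. The cost of a block is thus a nonconvex function of $B$ distributions over the vocabulary, and grid search is exponential in both $B$ and the vocabulary size. Across rounds, the cost of a rejection depends on the best future behavior from the resulting prefix. Dynamic programming must then visit exponentially many prefixes. We are led to the following question:

> *Can the minimum expected number of decoding rounds be computed efficiently, and is this harder than optimizing a single round?*

**Our contributions.** For parallel drafters, the minimum can be approximated to any fixed accuracy, whereas the standard single-round objective cannot. Two observations drive the algorithm. First, a parallel block that survives verification with non-negligible probability is close to the next-token distributions along one target rollout. The total distance is bounded independently of $B$. Second, the output can be cut into segments that each require a bounded number of rounds, at the price of one extra round per segment.

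In summary, we prove the following.

- **An approximation scheme.** We construct a $(1+\varepsilon)$-optimal parallel drafter for any black-box target in polynomial time. This also estimates the best achievable mean accepted length (Theorem 1 and Corollary 1).
- **Hardness of exact minimization.** The running time cannot also be polynomial in $1/\varepsilon$ unless $\mathsf{NP}\subseteq\mathsf{BPP}$, even for $B=3$ (Theorem 2).
- **Inapproximability of the block-local objective.** For the same drafter class, expected accepted length is NP-hard to approximate within any constant factor (Theorem 3).
- **A separation between architectures.** One token of within-block conditioning rules out an approximation scheme for EDR, unless $\mathsf{NP}\subseteq\mathsf{BPP}$ (Theorem 4).

## 2 Preliminaries

Let $d$ be the vocabulary size, counting the end-of-sequence token EOS. For distributions $p,q$, write $\mathsf{TV}(p,q)=\frac12\|p-q\|_1$ and $(p\wedge q)(v)=\min\{p(v),q(v)\}$.

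**Target distribution.** The target generates $X=(X_1,\dots,X_L,\mathrm{EOS})$ with $L+1\le L_{\max}$. We pad $X$ with further copies of EOS and abbreviate $p_t=p_t(\cdot\mid X_{<t})$. All prefixes considered have positive probability. A *target call* returns the next-token distribution at a given prefix. Running time counts target calls, random draws, and arithmetic operations.

**Draft distribution.** In a round that starts from $x_{\le n}$, a *parallel drafter* chooses a *block* $Q=(q_{n+1},\dots,q_{n+B})$ of distributions. The block may be any function of $x_{\le n}$. A *first-order drafter* chooses kernels $q_t(\cdot\mid x_{t-1})$ instead. For blocks, or parts of blocks, let $\|Q-Q'\|=\sum_t\|q_t-q'_t\|_1$.

**Speculative decoding.** At a verified position, the token $v$ is committed as an accepted draft with probability $(p_t\wedge q_t)(v)$. It is committed as a correction with probability $p_t(v)-(p_t\wedge q_t)(v)$. We use the equivalent description of Zhao and Cai (2026, Section 3.1). Draw $X\sim p$ and independent uniform variables $U_1,U_2,\dots$ on $[0,1]$, and set

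$$A_t^Q=\min\{1,\ q_t(X_t)/p_t(X_t)\}.$$

A round starting after position $n$ ends at the first $t\le n+B$ with $U_t>A_t^Q$ or $X_t=\mathrm{EOS}$. If there is no such $t$, it ends at the bonus position $n+B+1$. We denote the end by $\tau$. The round commits $X_{\le\tau}$.

This description reproduces the two probabilities above at each position. It is therefore valid for any rule that chooses blocks from the past, and it lets us run several drafters on the same $(X,U)$. Let $\mathcal F_n=\sigma(X_{\le n},U_{\le n})$.

**Objectives.** Let $\mathcal T^q$ be the number of rounds under drafter $q$. The EDR objective and the mean accepted length are

$$\mathcal L_{\mathrm{EDR}}(q)=\mathbb E[\mathcal T^q],\qquad \mathsf{MAL}(q)=\mathbb E[L+1]/\mathbb E[\mathcal T^q].$$

We write $\mathsf{OPT}_0$ and $\mathsf{OPT}_1$ for the minimum EDR over parallel and first-order drafters. The *block-local objective* at a prefix of length $n$ is the expected accepted length $\mathbb E[\tau-n]$, which includes the correction or bonus token.

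## 3 Main Results

Section 3.1 treats one round with a bounded cost, and Section 3.2 extends the solution to the whole sequence. Sections 3.3–3.5 give the hardness results.

### 3.1 Optimizing One Round against a Bounded Cost

For a function $g$ on prefixes, define the cost of a round from $x$ with block $Q$ by

$$J_x(Q;g)=\mathbb E\big[g(X_{\le\tau})\mid X_{\le|x|}=x\big].$$

The following proposition needs no structure on $g$ or $p$. Its proof is in Appendix B.1.

**Proposition 1.** *Let $g$ take values in $[0,1]$ and let $\alpha\in(0,1)$. Given a prefix $x$ and oracle access to $p$ and $g$, Algorithm 1 runs in time $(Bd/\alpha)^{\mathrm{poly}(1/\alpha)}$ and returns a block $\widehat Q$ with*

$$\mathbb E\,J_x(\widehat Q;g)\le\min_QJ_x(Q;g)+\alpha .$$

> **Algorithm 1: Optimizing one block** (parameters in Appendix B.1)
>
> 1. Sample several rollouts from $x$. The next-token distributions along each form a *reference block*.
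> 2. Sample $D$ further batches of $m$ rollouts.
> 3. Enumerate each reference block, each partition of the $B$ positions into at most $D$ consecutive *phases*, and each choice of one subset from every batch.
> 4. For each choice, build a candidate from the last phase to the first. In phase $j$, minimize a linearized cost near the reference, estimated on the chosen subset of batch $j$.
> 5. Return the candidate with the smallest simulated cost.

The subsets are guesses of which rollouts survive until each phase under a near-optimal block. The enumeration has polynomial size because, for fixed $\alpha$, $D$ is constant and $m=O(\log(Bd))$.

### 3.2 An Approximation Scheme for EDR

We now state our main result. The construction is in Appendix A, and the proof is in Appendix B.2.

**Theorem 1.** *For every $\varepsilon\in(0,1)$, there is a randomized algorithm that, given oracle access to any target $p$, defines a parallel drafter $\widehat q$ with*

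$$\mathbb E\big[\mathcal L_{\mathrm{EDR}}(\widehat q)\big]\le(1+\varepsilon)\,\mathsf{OPT}_0 .$$

*It computes the block of $\widehat q$ at any given prefix in time $\mathrm{poly}(L_{\max})\cdot(Bd/\varepsilon)^{\mathrm{poly}(1/\varepsilon)}$.*

**Corollary 1.** *With a running time of the same form, one can estimate $\mathsf{OPT}_0$ and the largest $\mathsf{MAL}$ of any parallel drafter within a factor $1\pm\varepsilon$, with probability at least $0.9$.*

We make three remarks.

- *The benchmark.* The comparison is with all parallel drafters, including those that tailor each block to the entire future of the target. No mixing, sparsity, or entropy assumption is made.
- *Planning in rounds.* Windows of $B/\varepsilon$ tokens would also decouple the problem. However, one window can contain order $B/\varepsilon$ rounds, and recursive planning is exponential in that number. We use random checkpoints that adapt to the local difficulty of the text. Planning then needs only $O(\varepsilon^{-2})$ rounds of lookahead.
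- *Scope.* This is a complexity result about the objective. The algorithm calls the target many times per block, and our unoptimized exponent is $\widetilde O(\varepsilon^{-17})$. It is not a practical training or serving method.

### 3.3 Hardness of Exact Minimization

Our lower bounds hold even when the target is fully known. We call a target *explicit* if it is given as a list of sequences with rational probabilities. The next theorem is proved in Appendix B.3.

**Theorem 2.** *For explicit targets and $B=3$, it is NP-hard to compute $\mathsf{OPT}_0$ within a relative error that is a fixed inverse polynomial in the input size.*

Thus the dependence on $1/\varepsilon$ in Theorem 1 cannot be polynomial unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

### 3.4 Inapproximability of the Block-Local Objective

The block-local objective has no cross-round coupling. Nevertheless, it is much harder to approximate, as we prove in Appendix B.4.

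**Theorem 3.** *Fix any $\rho>1$. Given an explicit target and a block size $B$ in unary, it is NP-hard to approximate the largest expected accepted length of a parallel block at the empty prefix within a factor $\rho$.*

The difference lies in rare events. Accepted length can be as large as $B+1$, so its expectation can be dominated by continuations that survive with vanishing probability. Choosing among these continuations encodes Label Cover. For EDR, the costs used in planning are bounded in terms of $\varepsilon$ alone, and such continuations can be ignored.

The theorem requires $B$ to grow. For fixed $B$, Proposition 1 applied to $g=(\tau-|x|)/(B+1)$ approximates the accepted length as well.

### 3.5 Inapproximability for First-Order Drafters

A target is *finite-state* if its next-token distribution is determined by the state of a given deterministic automaton reading the prefix. The following theorem is proved in Appendix B.5.

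**Theorem 4.**

*(a) There is $\varepsilon_0>0$ such that approximating $\mathsf{OPT}_1$ within $1+\varepsilon_0$ is NP-hard for explicit targets with $B=7$.*

*(b) A polynomial-time $\rho$-approximation of $\mathsf{OPT}_1$ for finite-state targets, with $B$ in unary, gives a $(\rho+\varepsilon)$-approximation of the minimum vertex cover size for every fixed $\varepsilon>0$.*

By part (b), every factor below $\sqrt2$ is NP-hard (Khot et al., 2018). Every factor below $2$ is NP-hard under the Unique Games Conjecture (Khot and Regev, 2008). A recent preprint states the latter threshold for Vertex Cover unconditionally (OpenAI, 2026).

Algorithm 1 fails here because a single rollout no longer locates a good block. A first-order drafter can serve many unrelated continuations at once, and it must choose between two of them whenever they pass through the same token and then diverge.

## 4 Related Work

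### 4.1 Literature Review

**Training objectives.** Yin et al. (2024) expressed the expected number of rejections of an autoregressive drafter as a sum of TV distances. Zhao and Cai (2026) obtained the exact objective for drafters that depend on the round start. FReDraft (Zhang et al., 2026) and D-REAL (Wei et al., 2026) train by gradients of the single-round expected accepted length, which is the objective of Theorem 3. We are not aware of a published global approximation guarantee for either objective over parallel drafters.

**Limits of drafter classes.** The closest work is that of Qiang et al. (2026). They estimate from target rollouts the least rejection probability at each position for a given conditioning order. They also compute the best change to one position with the others fixed. Corollary 1 concerns the joint optimum over all positions and rounds. Pankratov and Alistarh (2025) bound the speed of tree-based speculation in terms of the verification budget, which is a different constraint.

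**Algorithmic techniques.** Our proofs combine several established ideas.

- Enumerating the labels of a small sample comes from approximation schemes for dense problems (Arora et al., 1999). Using a fresh sample for each phase follows Goldreich et al. (1998).
- Optimizing backward against a known state distribution is due to Bagnell et al. (2003).
- Identity (2) below is a performance-difference lemma (Kakade and Langford, 2002). Its linearization is a trust-region argument (Schulman et al., 2015).
- Replacing an optimal predictor by an independent sample is familiar from Cover and Hart (1967).
- The recursive planner adapts sparse sampling (Kearns et al., 2002), and its memory is removed as in Derman and Strauch (1966).

What is specific to drafting is that the number of phases and the planning depth can both be made independent of $B$, $d$, and $L_{\max}$.

### 4.2 Comparison of Optimization Problems

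| Objective | Drafter class | Complexity |
|---|---|---|
| Rejection at one position | Parallel | Convex (Qiang et al., 2026) |
| Accepted length of one round | Parallel | NP-hard within every constant (Theorem 3) |
| **EDR** | **Parallel** | **Approximation scheme; exact solution NP-hard (Theorems 1, 2)** |
| EDR | First-order | At least as hard as Vertex Cover (Theorem 4) |
| EDR | Unrestricted autoregressive | Solved by $q=p$ |

## 5 Conclusion

The global minimum of EDR over parallel drafters can be approximated to any fixed accuracy in polynomial time. Under standard complexity assumptions, this fails for the block-local accepted length and for first-order drafters. Cross-round coupling is therefore not itself an obstacle to approximation.

Three questions remain. First, can the running time be improved to $f(\varepsilon)\cdot\mathrm{poly}(B,d,L_{\max})$? Second, what is the exact approximation threshold for first-order drafters? Third, does the scheme extend to sequential heads with a bounded number of states? The reduction in Theorem 4 uses a growing vocabulary and does not exclude this.

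## Appendix A: The Drafting Algorithm

Set
$$k=\lceil9/\varepsilon\rceil,\qquad K=5k,\qquad H=\lceil9K/\varepsilon\rceil,\qquad\alpha=\varepsilon/9 .$$

The construction works in *segments*, each rooted at a prefix $z$. Different roots use independent randomness, all of it independent of $(X,U)$. Each random choice is drawn when first needed and then stored, so repeated evaluations agree.

**Checkpoints.** Fix a root $z$. For each unfinished extension $y$ of $z$, including $z$ itself, draw an independent rollout $Y^{z,y}\sim p(\cdot\mid y)$. With $n=|y|$, set
$$r_t=p_t(\cdot\mid Y^{z,y}_{<t}),\qquad n<t\le n+B.$$
The *leg* that starts at $X_{\le n}=y$ ends at the first $t>n$ at which one of the following holds:

1. $X_t=\mathrm{EOS}$;
2. $t=n+B+1$;
3. $t\le n+B$ and $\sum_{s=n+1}^t\mathsf{TV}(p_s,r_s)\ge4$.

The first leg starts at $z$, and each further leg starts where the previous one ends. The *checkpoint* $\sigma$ is the end of the $k$-th leg, or the position of EOS if that comes first.

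For $n\ge|z|$, call $X_{\le n}$ *open* if $n<\sigma$ and *closed* otherwise. This can be decided from the prefix and the stored rollouts. Each sequence has at most $k(B+1)$ open prefixes.

**Planning.** For $0\le h\le H$, set $W_h(y)=0$ on closed prefixes. On open prefixes, set $W_0(y)=K$. For $h\ge1$ and open $y$, do the following with fresh randomness.

1. Apply Proposition 1 with cost $W_{h-1}/(K+H)$ and accuracy $\alpha/(K+H)$. Call the resulting block $Q_h(y)$.
2. Simulate $m'=\lceil(Hk(B+1)(K+H)/\alpha)^2\rceil$ rounds from $y$ with this block. Let $W_h(y)$ be one plus the average of $W_{h-1}$ at their ends.

By induction $0\le W_h\le K+h$, so the first step is well defined.

**The controller.** The controller remembers a root and a counter $(z,h)$, initially the empty prefix and $H$. At the start of a round from $y$, it acts as follows.

1. If $y$ is closed for $z$, it starts a new segment by setting $(z,h)=(y,H)$.
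2. If $h\ge1$, it drafts $Q_h(y)$ and decreases $h$ by one.
3. Otherwise it *falls back*. It drafts the remaining distributions $r_t$ of the leg containing position $|y|+1$, padded to length $B$ with point masses on EOS.

**Removing the memory.** A parallel drafter may depend only on the prefix. Fix all the randomness above. Let $\nu(y,s)$ be the probability that the controller starts a round at $y$ with memory $s$, and let $\nu(y)=\sum_s\nu(y,s)$.

For each $y$, independently draw $s_y$ with probability $\nu(y,s)/\nu(y)$. The drafter $\widehat q$ uses at $y$ the controller's block for $(y,s_y)$. If $\nu(y)=0$, it uses an arbitrary fixed block.

## Appendix B: Proofs

### B.1 Proof of Proposition 1

Condition on $x$, number the subsequent positions $1,\dots,B+1$, and write $J(Q)=J_x(Q;g)$. Extend $g$ to padded prefixes by cutting them after the first EOS. The cost is then unchanged if rounds continue through EOS, so we ignore that stopping rule here. Set

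$$\gamma=\frac\alpha{10},\qquad\Lambda=2\ln\frac2\gamma+4,\qquad\delta=\frac\gamma\Lambda,\qquad\eta=\frac{\delta^2}4,$$

$$D=\Big\lfloor\frac{2\Lambda}\delta\Big\rfloor+1,\qquad M=\Big\lceil\frac{Bd}\gamma\Big\rceil,\qquad m=\Big\lceil\frac2{\eta^2}\ln\frac{2BdM}\gamma\Big\rceil.$$

A *grid block* has all its probabilities in $M^{-1}\mathbb Z$. Every block can be rounded to a grid block within distance $Bd/M\le\gamma$. The algorithm samples $\lceil(2/\gamma)\ln(1/\gamma)\rceil$ reference blocks and rounds each of them.

**A difference identity.** Let $S^Q_{a,b}=\prod_{s=a+1}^bA_s^Q$. For $|y|\le B$, let $V^Q(y)$ be the expected cost given that the tokens of $y$ have been accepted, and let
$$\Gamma^Q(y)=V^Q(y)-g(y)\in[-1,1].$$
These depend only on the distributions of $Q$ after position $|y|$, and $J(Q)=V^Q(\emptyset)$. For $|y|=t-1<B$,

$$V^Q(y)=\sum_vp_t(v)\,g(yv)+\sum_v(p_t\wedge q_t)(v)\,\Gamma^Q(yv),\tag{1}$$

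where tokens with $p_t(v)=0$ contribute nothing. For $|y|=B$, the value does not depend on $Q$.

Subtract (1) for two blocks, use $\Gamma^Q-\Gamma^{Q'}=V^Q-V^{Q'}$, and iterate. For $|y|=a$, this gives

$$V^Q(y)-V^{Q'}(y)=\sum_{t=a+1}^B\mathbb E\Big[S^Q_{a,t-1}\sum_v(p_t\wedge q_t-p_t\wedge q'_t)(v)\,\Gamma^{Q'}(X_{<t}v)\,\Big|\,y\Big].\tag{2}$$

The inner sum has absolute value at most $\|q_t-q_t'\|_1$. In particular, $|J(Q)-J(Q')|\le\|Q-Q'\|$.

**Locating a near-optimal block.** We claim that, with probability at least $1-\gamma$, there are a sampled reference $R$ and a grid block $Q^\circ$ such that

$$J(Q^\circ)\le\min_QJ(Q)+2\gamma,\qquad\|Q^\circ-R\|\le\Lambda.\tag{3}$$

Let $Q^*$ be optimal. Let $u$ be the largest integer in $\{0,\dots,B-1\}$ with $\mathbb ES^{Q^*}_{0,u}\ge\gamma$, and put $Z=\sum_{t\le u}\mathsf{TV}(p_t,q_t^*)$. We have
$$\mathbb E[A_t^{Q^*}\mid X_{<t}]=1-\mathsf{TV}(p_t,q_t^*)$$
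and $(1-c)e^c\le1$. Hence $\mathbb E[S^{Q^*}_{0,u}e^Z]\le1$, and

$$\Pr\big(Z\le\ln(2/\gamma)\big)\ge\mathbb ES^{Q^*}_{0,u}-\mathbb E\big[S^{Q^*}_{0,u}\mathbf 1\{Z>\ln(2/\gamma)\}\big]\ge\gamma/2 .$$

With probability at least $1-\gamma$, some reference rollout therefore has $Z\le\ln(2/\gamma)$.

Form the block that follows $Q^*$ through position $u+1$ and this unrounded reference afterward. Its distance from the reference is at most $2\ln(2/\gamma)+2$. Its cost exceeds $J(Q^*)$ by at most $\gamma$, since either $u+1=B$ or the changed positions are reached with probability below $\gamma$. Rounding both blocks proves (3).

**Choosing the phases.** Fix $R$ and $Q^\circ$ satisfying (3). Scan the positions while accumulating $\|q_t^\circ-r_t\|_1$. When a position would raise the sum above $\delta$, close the current phase, make that position a phase of its own, and reset the sum.

Each such step consumes more than $\delta$ of the total distance. We obtain at most $D$ nonempty phases. Call grid distributions $Q_I$ on a phase $I$ *admissible* if $|I|=1$ or $\|Q_I-R_I\|\le\delta$. Then $Q^\circ_I$ is admissible for every phase.

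**Linearizing a phase.** Consider a phase $I=\{a+1,\dots,b\}$, and suppose that the distributions $\widehat Q_{>b}$ have been chosen. Write
$$[Q_I]=(Q^\circ_{\le a},Q_I,\widehat Q_{>b}),\qquad\Gamma=\Gamma^{[R_I]},$$
and define

$$F(Q_I)=\sum_{t\in I}\mathbb E\Big[S^{Q^\circ}_{0,a}\,S^R_{a,t-1}\sum_v(p_t\wedge q_t-p_t\wedge r_t)(v)\,\Gamma(X_{<t}v)\Big].$$

By (2), $J([Q_I])-J([R_I])$ is the same expression with $S^Q_{a,t-1}$ in place of $S^R_{a,t-1}$. Moreover,

$$\mathbb E\big|S^Q_{a,t-1}-S^R_{a,t-1}\big|\le\sum_{s=a+1}^{t-1}\mathbb E\big|A^Q_s-A^R_s\big|\le\sum_{s=a+1}^{t-1}\|q_s-r_s\|_1 .$$

For admissible $Q_I$, it follows that

$$\big|J([Q_I])-J([R_I])-F(Q_I)\big|\le\sum_{\substack{s,t\in I\\ s<t}}\|q_s-r_s\|_1\|q_t-r_t\|_1\le\frac{\delta^2}2.\tag{4}$$

For a phase of one position, the sum is empty.

**Estimating the linearized cost.** For $1\le\ell\le M$, let

$$\Delta_{t,v,\ell}=M\Big(\min\Big\{p_t(v),\frac\ell M\Big\}-\min\Big\{p_t(v),\frac{\ell-1}M\Big\}\Big)\in[0,1],$$

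$$f(t,v,\ell)=\mathbb E\big[S^{Q^\circ}_{0,a}\,S^R_{a,t-1}\,\Delta_{t,v,\ell}\,\Gamma(X_{<t}v)\big].$$

On the grid, telescoping gives

$$F(Q_I)=\frac1M\sum_{t\in I}\sum_v\Big(\sum_{\ell\le Mq_t(v)}f(t,v,\ell)-\sum_{\ell\le Mr_t(v)}f(t,v,\ell)\Big).\tag{5}$$

Let $X^1,\dots,X^m$ be the batch for this phase, and let $\xi_i\in\{0,1\}$ indicate the guessed subset. For each $(i,t,v)$, simulate the rest of a round from $X^i_{<t}v$ using $(R_I,\widehat Q_{>b})$. Subtracting $g(X^i_{<t}v)$ from the resulting cost gives an unbiased estimate $\widehat\Gamma_{i,t,v}\in[-1,1]$ of $\Gamma(X^i_{<t}v)$. Set

$$\widehat f(t,v,\ell)=\frac1m\sum_{i=1}^m\xi_i\,S^R_{a,t-1}(X^i)\,\Delta_{t,v,\ell}(X^i)\,\widehat\Gamma_{i,t,v}.$$

Define $\widehat F$ by (5) with $\widehat f$ in place of $f$. Computing $\widehat F$ requires no knowledge of $Q^\circ$.

Step 4 of Algorithm 1 chooses an admissible $\widehat Q_I$ minimizing $\widehat F$. This objective is a sum of functions of the individual entries $q_t(v)$. A dynamic program over the pairs $(t,v)$ minimizes it exactly in time $\mathrm{poly}(B,d,M)$. Its state records the mass used at the current position and the distance used in the phase.

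**One guess succeeds.** For the analysis, draw each $\xi_i$ as an independent Bernoulli variable with mean $S^{Q^\circ}_{0,a}(X^i)$. The algorithm enumerates all subsets, so it builds the candidate for this choice.

Condition on the references and on the batches, bits, and simulations of the later phases. The summands of $\widehat f(t,v,\ell)$ are then independent, lie in $[-1,1]$, and have mean $f(t,v,\ell)$. Hoeffding's inequality gives
$$\Pr\big(|\widehat f(t,v,\ell)-f(t,v,\ell)|>\eta\big)\le\frac{\gamma}{BdM}.$$
There are $BdM$ triples over all phases. With probability at least $1-\gamma$, all the estimates are within $\eta$.

On this event, (5) gives $|\widehat F(Q_I)-F(Q_I)|\le\eta\|Q_I-R_I\|\le2\eta$ for every admissible $Q_I$. Combining this with (4) and the minimality of $\widehat Q_I$,

$$J([\widehat Q_I])-J([Q_I^\circ])\le\delta^2+4\eta=2\delta^2 .$$

These differences telescope from the last phase to the first. The candidate therefore has cost at most $J(Q^\circ)+2D\delta^2\le J(Q^\circ)+5\gamma$. Adding the error in (3) and the two failure probabilities, the best candidate has expected cost at most $\min_QJ(Q)+9\gamma$.

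**Selection and running time.** The number of candidates is

$$\mathcal N\le\lceil(2/\gamma)\ln(1/\gamma)\rceil\,(B+1)^D\,2^{mD}=(Bd/\alpha)^{\widetilde O(\alpha^{-5})}.$$

Estimate each candidate's cost from $\lceil(\mathcal N/\gamma)^2\rceil$ simulated rounds. Each estimate has expected absolute error at most $\gamma/(2\mathcal N)$, so the expected largest error is at most $\gamma/2$. Selection adds at most $\gamma$ to the expected cost, for a total error of $10\gamma=\alpha$. ∎

### B.2 Proofs of Theorem 1 and Corollary 1

Run the controller of Appendix A and an optimal parallel drafter $q^*$ on the same $(X,U)$. A *$q^*$-end* is a position at which a round of $q^*$ ends. There are $\mathcal T^{q^*}$ of these, and the last is $L+1$.

**Step 1: falling back costs at most $K$.** Fix the stored randomness and any open prefix. Suppose the controller falls back until the prefix is closed.

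Consider the rounds whose first position lies in a given leg. All but the last end strictly before that leg ends. Each such round ends in a rejection of a proposal $r_t$, at a position where the cumulative TV distance of the leg is still below $4$.

This cumulative distance is determined by $X_{<t}$, and the conditional rejection probability is $\mathsf{TV}(p_t,r_t)$. The expected number of such rejections is therefore at most $4$. Each leg costs at most five rounds in expectation, and the total is at most $5k=K$.

**Step 2: the expected number of legs is at most $3\,\mathsf{OPT}_0$.** Consider a leg starting at $y=X_{\le n}$ in a segment rooted at $z$. Whether this leg occurs depends only on $\mathcal F_n$, the randomness of earlier roots, and the stored rollouts of earlier legs. Condition on these. Then $X$ and $Y=Y^{z,y}$ are independent continuations of $y$.

The round of $q^*$ that produces position $n+1$ is determined by $\mathcal F_n$. Let $q_t^*$ be its proposals, and let $\beta\le n+B+1$ be its bonus position. For a continuation $w$, let $\theta(w)$ be the first $t$ with $n<t<\beta$ and

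$$\sum_{s=n+1}^t\mathsf{TV}\big(p_s(\cdot\mid w_{<s}),q_s^*\big)\ge2.$$

Set $\theta(w)=\beta$ if there is no such $t$.

By symmetry, $\theta(X)\le\theta(Y)$ with probability at least $1/2$. On this event, the triangle inequality shows that the leg cannot end before $\theta(X)$ except at EOS, which is itself a $q^*$-end.

For $n\le t<\beta$, the process

$$\mathbf 1\{U_s\le A^{q^*}_s\text{ for all }n<s\le t\}\cdot\exp\Big(\sum_{s=n+1}^t\mathsf{TV}(p_s,q_s^*)\Big)$$

is a nonnegative supermartingale starting at one. If $(n,\theta(X)]$ contains no $q^*$-end, then $\theta(X)<\beta$ and this process reaches $e^2$. By the maximal inequality, that has probability at most $e^{-2}$.

The leg thus contains a $q^*$-end with conditional probability at least $1/2-e^{-2}>1/3$. The legs of all segments cover disjoint sets of positions. Summing over them proves the claim.

Every segment except the last has $k$ legs. The number $G$ of segments therefore satisfies

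$$\mathbb E[G-1]\le\frac3k\,\mathsf{OPT}_0.\tag{6}$$

**Step 3: the planned value competes with $q^*$.** Fix a root $z$ and its stored rollouts, so that $\sigma$ is a stopping time. Let $w_h(y)$ be the expectation of $W_h(y)$ over the planning randomness.

Conditional on $W_{h-1}$, Proposition 1 applies to a fixed cost function, and the subsequent simulation is unbiased. For open $y$, this gives

$$w_h(y)\le1+\alpha+\mathbb E\min_QJ_y(Q;W_{h-1})\le1+\alpha+\min_QJ_y(Q;w_{h-1}).\tag{7}$$

For $n<\sigma$, let $N_n$ be one plus the number of $q^*$-ends in the open interval $(n,\sigma)$. For $n\ge\sigma$, let $N_n=0$. Define
$$\phi_h(j)=(1+\alpha)j+K\mathbf 1\{j>h\}.$$
We show by induction on $h$ that, for $n\ge|z|$ and on sequences extending $z$,

$$w_h(X_{\le n})\le\mathbb E[\phi_h(N_n)\mid\mathcal F_n].\tag{8}$$

This is immediate on closed prefixes. It holds for $h=0$ on open prefixes because $N_n\ge1$.

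For $h\ge1$ and an open prefix, take $Q$ in (7) to be the remaining proposals of the round of $q^*$ that produces position $n+1$, padded to length $B$. Both rounds use the same variables $U_t$. The round with block $Q$ therefore ends at a time $\tau$ no earlier than the next $q^*$-end.

It follows that $N_\tau\le N_n-1$, whether or not $\tau<\sigma$. Apply the induction hypothesis on each event $\{\tau=t\}$. Since $\phi_{h-1}$ is increasing and $1+\alpha+\phi_{h-1}(j-1)=\phi_h(j)$, we obtain (8).

Finally, $\mathbf 1\{j>H\}\le j/H$ gives

$$w_H(z)\le(1+\alpha+K/H)\,\mathbb E[N_{|z|}\mid\mathcal F_{|z|}].\tag{9}$$

**Step 4: the controller attains the planned value.** For fixed stored randomness, let $C_h(y)$ be the controller's expected number of rounds until the prefix is closed, starting from $y$ with counter $h$. Step 1 gives $C_0\le W_0$. For open $y$ and $h\ge1$, define the simulation error

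$$e_h(y)=\big|W_h(y)-1-J_y(Q_h(y);W_{h-1})\big|.$$

Since $C_h(y)=1+J_y(Q_h(y);C_{h-1})$, we have

$$C_h(y)-W_h(y)\le e_h(y)+J_y\big(Q_h(y);\,C_{h-1}-W_{h-1}\big).$$

Unroll this inequality, and bound the errors at visited prefixes by the errors at all open prefixes of $X$:

$$C_H(z)\le W_H(z)+\mathbb E_{X\sim p(\cdot\mid z)}\sum_{h=1}^H\ \sum_{n=|z|}^{\sigma-1}e_h(X_{\le n}).$$

The law of $X$ does not depend on the planning randomness. Averaging over that randomness, each error is at most $(K+H)/\sqrt{m'}$. There are at most $Hk(B+1)$ terms, so

$$\mathbb E\,C_H(z)\le w_H(z)+\alpha.\tag{10}$$

**Step 5: summing over segments.** The event that a segment starts at $z$ depends only on $\mathcal F_{|z|}$ and the randomness of earlier roots. Hence (9) and (10) apply conditionally at the start of every segment.

Let $N^{(j)}\ge1$ be the value of $N_{|z|}$ for segment $j$. The intervals $(|z|,\sigma)$ are disjoint and exclude $L+1$, so
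$$\sum_{j=1}^GN^{(j)}\le G+\mathcal T^{q^*}-1.$$
By (6), the controller's expected number of rounds is at most

$$\Big(1+2\alpha+\frac KH\Big)\Big(1+\frac3k\Big)\mathsf{OPT}_0\le\Big(1+\frac\varepsilon3\Big)^2\mathsf{OPT}_0\le(1+\varepsilon)\,\mathsf{OPT}_0 .$$

**Step 6: removing the memory preserves the cost.** Fix the controller's randomness. Let $P(y,s,y')$ be the probability that its round from $(y,s)$ ends at $y'$. Let $\widehat\nu(y)$ be the probability that $\widehat q$ starts a round at $y$. For nonempty unfinished $y'$,

$$\nu(y')=\sum_{y,s}\nu(y,s)P(y,s,y'),\qquad\widehat\nu(y')=\sum_y\widehat\nu(y)P(y,s_y,y'),$$

where $y$ ranges over proper prefixes of $y'$.

The quantity $\widehat\nu(y)$ depends only on draws at proper prefixes of $y$, so it is independent of $s_y$. Induction on length gives $\mathbb E\widehat\nu(y)=\nu(y)$. Summing over unfinished prefixes shows that $\widehat q$ and the controller have the same expected number of rounds.

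**Running time.** Evaluating $W_h(y)$ and $Q_h(y)$ requires $(Bd/\varepsilon)^{\widetilde O(\varepsilon^{-15})}$ evaluations of $W_{h-1}$, since the accuracy passed to Proposition 1 is of order $\varepsilon^3$. The recursion has depth $H=O(\varepsilon^{-2})$.

The probabilities $\nu(y,s)$ are computed by a forward recursion along $y$. This requires the controller's blocks for at most $(|y|+1)^2(H+1)$ combinations of prefix and memory. Theorem 1 follows. ∎

**Proof of Corollary 1.** Apply Theorem 1 with accuracy $\varepsilon/100$. The excess $\mathcal L_{\mathrm{EDR}}(\widehat q)-\mathsf{OPT}_0$ is nonnegative. By Markov's inequality, it is at most $(\varepsilon/5)\mathsf{OPT}_0$ with probability at least $0.95$.

Both $\mathcal T^{\widehat q}$ and $L+1$ lie in $[1,L_{\max}]$. Thus $O(L_{\max}^2/\varepsilon^2)$ simulated decodings estimate both means within $\varepsilon/5$, with probability at least $0.95$. The estimated round count and the ratio of the two estimates have the required accuracy. ∎

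### B.3 Proof of Theorem 2

We reduce from Clique. Take a graph with $m$ edges and an integer $\kappa\ge3$ with $k=\binom\kappa2\le m$. The tokens are the edges, the vertices, and EOS. The target is as follows.

1. $X_1$ is a uniformly random edge $e$.
2. $X_2=e$ with probability $1/k$. Otherwise $X_2=\mathrm{EOS}$.
3. If generation continues, $X_3$ is each endpoint of $e$ with probability $1/\kappa$. Otherwise $X_3=\mathrm{EOS}$.
4. $X_4=\mathrm{EOS}$.

Every drafter needs a second round if its first round ends at a non-EOS token. Replacing $q_1$ by $p_1$ cannot increase the probability of this event. With $q_1=p_1$, two rounds always suffice, because the second round can draft its first position exactly. Hence $\mathsf{OPT}_0-1$ is the minimum probability of this event.

Put $a_e=\min\{1,kq_2(e)\}$ and $b_v=\min\{1,\kappa q_3(v)\}$. The attainable vectors are exactly those with entries in $[0,1]$, $\sum_ea_e\le k$, and $\sum_vb_v\le\kappa$. Therefore

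$$\mathsf{OPT}_0=1+\frac1{mk}\min_{a,b}\Phi(a,b),\qquad\Phi(a,b)=\sum_e\Big[1-a_e+\frac{a_e}\kappa\sum_{v\in e}(1-b_v)\Big].$$

The function $\Phi$ is affine in each of $a$ and $b$, and both polytopes have integral vertices. The minimum is attained at the indicators of an edge set $S$ and a vertex set $T$, with $|S|\le k$ and $|T|\le\kappa$. There,

$$\Phi=m-|S|+\frac1\kappa\,\#\{(e,v):e\in S,\ v\in e\setminus T\}.$$

This equals $m-k$ exactly when $T$ spans $k$ edges of $S$, that is, when they form a $\kappa$-clique. Otherwise it is at least $m-k+1/\kappa$.

The two cases differ in $\mathsf{OPT}_0$ by at least $1/(mk\kappa)$, and $\mathsf{OPT}_0\le2$. The target has $4m$ sequences in its support. ∎

### B.4 Proof of Theorem 3

We use the following standard form of the hardness of Label Cover (Arora et al., 1998; Raz, 1998; see Feige, 1998, for bounded degree).

> For every $s\in(0,1)$, there are a finite alphabet $\Sigma$ and an integer $\Delta$ with the following property. Given a bipartite multigraph $([N],E)$ with degrees between $1$ and $\Delta$, and a relation $\pi_e\subseteq\Sigma^2$ for each edge, it is NP-hard to distinguish whether some labeling satisfies all edges or every labeling satisfies at most an $s$ fraction.

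Let $C=\lceil|\Sigma|\Delta/s\rceil$. By taking disjoint copies, assume $N\ge3C|\Sigma|$. Set

$$\eta=\frac CN,\qquad P_0=\frac{\eta^2(1-\eta)^{N-2}}{|\Sigma|^2},\qquad B=\Big\lceil\frac{N+2}{sP_0}\Big\rceil=O(N^3).$$

**The target.** The first token is a uniform triple $(e,a,b)\in E\times\Sigma^2$. Write $e=(u,w)$. For $i=1,\dots,N$, position $1+i$ carries a special token $0$ with probability $1-\eta$. With probability $\eta$, it carries $a$ if $i=u$, carries $b$ if $i=w$, and carries EOS otherwise.

A rollout *passes* if it avoids EOS through position $N+1$, emits both labels, and has $(a,b)\in\pi_e$. A passing rollout continues with zeros through position $B$ and then emits EOS. Every other rollout emits EOS by position $N+2$. The support has $O(|E||\Sigma|^2N)$ sequences, so it can be listed in polynomial time.

For a block $Q$, let $P(Q)$ be the probability that the rollout passes and its first $N+1$ tokens are accepted. Then

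$$\mathbb E[\tau]\le N+2+(B+1)P(Q).\tag{11}$$

**Satisfiable instances.** Let $\chi$ be a satisfying labeling. Take $q_1=p_1$. At position $1+i$, draft $0$ with probability $1-\eta$ and $\chi(i)$ with probability $\eta$. Draft zeros afterward.

Then $P(Q)=P_0$, and on the corresponding event the round commits $B+1$ tokens. The optimum is at least $(B+1)P_0$.

**Instances of value at most $s$.** Fix any block and define

$$\lambda_i(a)=\min\{1,q_{1+i}(a)/\eta\},\qquad z_i=\max\Big\{0,\sum_{a\in\Sigma}\lambda_i(a)-1\Big\},\qquad Z=\sum_iz_i .$$

Here $z_i\le|\Sigma|$ measures how much more than one label is covered at vertex $i$. This excess takes mass from the token $0$:

$$\min\{1-\eta,\,q_{1+i}(0)\}\le1-\eta-\eta z_i\le(1-\eta)e^{-\eta z_i}.$$

Multiply the accepted masses along a passing rollout. Since $e^{\eta(z_u+z_w)}\le e^{2/3}<2$,

$$P(Q)\le2P_0\,e^{-\eta Z}\cdot\frac1{|E|}\sum_{e=(u,w)}\ \sum_{(a,b)\in\pi_e}\lambda_u(a)\lambda_w(b).\tag{12}$$

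The vector $\lambda_i'=\lambda_i/(1+z_i)$ has total mass at most one, and $\|\lambda_i-\lambda_i'\|_1=z_i$. Label the vertices independently from distributions that dominate the $\lambda'_i$. Since every labeling satisfies at most an $s$ fraction of the edges, the edge average in (12) is at most $s$ when $\lambda$ is replaced by $\lambda'$.

Returning to $\lambda$ adds at most $|\Sigma|(z_u+z_w)$ to the term for $(u,w)$. As $|E|\ge N/2$, the average is at most $s+2|\Sigma|\Delta Z/N$. Using $xe^{-Cx}\le1/(2C)$ for $x\ge0$, we obtain

$$P(Q)\le2P_0\,e^{-CZ/N}\Big(s+\frac{2|\Sigma|\Delta Z}N\Big)\le2P_0\Big(s+\frac{|\Sigma|\Delta}C\Big)\le4sP_0 .$$

By (11) and the choice of $B$, every block has $\mathbb E[\tau]\le5s(B+1)P_0$. The two cases differ by a factor of at least $1/(5s)$. Taking $s<1/(5\rho)$ completes the proof. ∎

### B.5 Proof of Theorem 4

Let $G$ be a graph on $N$ vertices whose edges are partitioned into matchings $E_1,\dots,E_c$. Write $\mathrm{vc}(G)$ for its minimum vertex cover size.

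**The target.** An *episode* begins with a uniformly random vertex $v$ and then emits $c$ pairs of tokens. The $j$-th pair is $(e,v)$ if some $e\in E_j$ contains $v$, and $(v,v)$ otherwise. The target emits $r$ independent episodes followed by EOS. It is finite-state, with $O(rcN)$ states. Let $B=r(2c+1)$. We claim that

$$\mathsf{OPT}_1=1+\frac{r\cdot\mathrm{vc}(G)}N.\tag{13}$$

**Lower bound.** Condition on the history before an episode, and consider the round that produces its first token. This round's kernels are fixed before $v$ is drawn, and its block covers the whole episode.

For $e\in E_j$, let $a_{e,u}$ be the draft probability of the endpoint $u$ at position $2j+1$ of the episode, given the preceding token $e$. Then $\sum_{u\in e}a_{e,u}\le1$. Given $v$, the episode is accepted in full with probability at most $\prod_{e\ni v}a_{e,v}$.

Let each edge independently select at most one endpoint, with probabilities $a_{e,u}$. The vertices selected by all their edges form an independent set. Hence

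$$\sum_v\prod_{e\ni v}a_{e,v}\le N-\mathrm{vc}(G).$$

Each episode therefore contains a rejection with probability at least $\mathrm{vc}(G)/N$. Each such rejection starts a further round.

**Upper bound.** Fix a maximum independent set $I$, and define the drafter as follows.

- At the first position of an episode, draft a uniform vertex.
- After a vertex token within an episode, draft the next token, which that vertex determines.
- After an edge token, draft its endpoint in $I$, or either endpoint if it has none in $I$.
- If the round starts inside an episode, the committed prefix reveals $v$. Draft the rest of that episode exactly, and use the preceding rules for later episodes.

An episode has no rejection if $v\in I$ and at most one otherwise. Since $B$ covers the whole sequence, there are no other restarts. This proves (13).

**Part (a).** Approximating the minimum vertex cover of a cubic graph $G_0$ within some constant factor greater than one is NP-hard (Alimonti and Kann, 2000). Let $G_0$ have $N_0$ vertices. Replace each edge by a path of three edges to obtain $G$. Each replacement adds two vertices and increases the cover number by one, so
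$$N=4N_0,\qquad\mathrm{vc}(G)=\mathrm{vc}(G_0)+3N_0/2.$$

Color the three edges at each original vertex with three distinct colors. Give each middle edge a color absent from its two neighbors. This partitions the edges of $G$ into three matchings.

With $r=1$, the target is explicit, $B=7$, and
$$\mathsf{OPT}_1=\frac{11}8+\frac{\mathrm{vc}(G_0)}{4N_0}.$$
Since $\mathrm{vc}(G_0)\ge N_0/2$, relative error $\varepsilon_0$ in $\mathsf{OPT}_1$ gives relative error $O(\varepsilon_0)$ in $\mathrm{vc}(G_0)$.

**Part (b).** Given a graph with at least one edge, use one matching per edge and take $r=jN$. Then $\mathsf{OPT}_1/j=\mathrm{vc}(G)+1/j$. A $\rho$-approximation of $\mathsf{OPT}_1$ thus gives a $\rho(1+1/j)$-approximation of $\mathrm{vc}(G)$. Taking $j\ge\rho/\varepsilon$ completes the proof. ∎
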